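\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\negl}{\mathrm{negl}}
\begin{document}

\title{Testing Multiple Inequality Hypotheses:\\ The Optimal Smoothed Indicator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the problem of testing finitely many linear inequalities on a normal mean has exactly one optimal solution, in the following sense. There is a unique level $\alpha$ test against which no other level $\alpha$ test gains more power, integrated over the alternative, than it loses. The test compares a smoothed indicator of the null set, plus an adjustment term, with a fixed critical value. It has no selection threshold, yet it disregards slack inequalities. It remains well defined and continuous at singular covariance matrices. Its sample version has uniformly correct asymptotic size and is asymptotically admissible. The least favorable, subsampling, moment selection, two-step, conditional and smoothed indicator tests now in use are shown to be inadmissible in the same sense. The adjustment term is obtained in closed form only in special cases.\bigskip

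\noindent\textbf{KEYWORDS}: Multiple inequalities, Optimal test, Admissibility, Moment selection, Least favorable measure, Covariance singularity, Indicator smoothing\bigskip

\noindent\textbf{JEL SUBJECT AREA}: C1, C4
\end{abstract}

\section{Introduction}

This paper studies how best to test the hypothesis that all $p$ elements of a parameter vector $\mu$ are non-negative. For $p=1$ the one-sided $t$-test settles the matter. For $p\geq2$ there is no uniformly most powerful test, and the usual remedies fail. Unbiased tests are trivial (Lehmann (1952)), and tests that are similar on the boundary have poor power (Andrews (2012)). The user must therefore choose both a statistic and a rule for discounting slack inequalities. Chen and Szroeter (2012) make the two choices together, by weighting each estimate with a smoothed indicator $\Psi(K(T)\widehat\mu_j)$. They find directions in which their test is most powerful, view the available tests as complements, and leave open the best choice of smoother $\Psi$ and tuner $K(T)$. Behind that question is a more basic one. Is any test of multiple inequalities optimal, or even impossible to improve?\medskip

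We make three contributions. First, in the normal experiment we compare two level $\alpha$ tests by integrating their power differences over the alternative with Lebesgue measure. We prove that every polyhedral null has exactly one test which never comes off worse. It is the one-sided $t$-test for a half-space, the Wald test for equalities, and the test of Imbens and Manski (2004) for an interval. In general it is a smoothed indicator test with the normal smoother and $K(T)=\sqrt T$. Selection is not built into it but follows from optimality: the effect on power of an inequality that is slack by $R$ standard errors vanishes faster than any power of $1/R$.\medskip

Second, we show that the sample version is uniformly valid with no condition on the eigenvalues or rank of the covariance matrix. It is also asymptotically admissible. No uniformly valid test is as powerful along all sequences of alternatives and more powerful along one.\medskip

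Third, we show that the standard tests are not admissible. In particular, no choice of $\Psi$ and $K(T)=o(\sqrt T)$ makes the test of Chen and Szroeter admissible, and no test that improves on theirs is admissible either.\medskip

We turn to related work. Andrews and Soares (2010) compare tests along drifting sequences and rank generalized moment selection (GMS) above subsampling and least favorable configuration (LFC) tests. Later proposals include Andrews and Barwick (2012), Romano, Shaikh and Wolf (2014), Andrews, Roth and Pakes (2023) and Cox and Shi (2023). The last two papers give tests that have exact size in the normal experiment and ignore distant inequalities without tuning. We show that even these can be improved at every alternative. LFC tests with convex acceptance regions are admissible within a single normal experiment, by the argument of Birnbaum (1955) and Stein (1956), but not when slackness may grow with the sample size. Armstrong (2014) obtains minimax comparisons. To our knowledge, no test of two or more inequalities was known to be admissible in the sense used here.\medskip

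The closest method is maximization of weighted average power, which goes back to Wald (1943). Lebesgue weighting appears in Pratt (1961), and the duality with least favorable measures is developed by Krafft and Witting (1967). Chiburis (2008) computes approximately optimal inequality tests for given weights. Elliott, M\"{u}ller and Watson (2015) give a general algorithm, and handle unbounded nuisance parameters by imposing a switch to a standard test. See also Montiel Olea (2020) and Ketz, McCloskey and Scherer (2025). What is new here is that the dependence on the weight disappears in the diffuse limit, that the limit is admissible although its weight is infinite, and that it switches by itself.\medskip

Section 2 defines optimality and the smoothed indicator. Section 3 presents the optimal test. Section 4 treats asymptotic size and Section 5 asymptotic power. Section 6 concludes. Appendix A constructs the adjustment term, Appendix B contains the proofs, and Appendix C gives closed form examples.

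\section{Power Comparison and Smoothing in Inequality Tests}

The hypotheses are
\begin{equation}
H_0:\mu_j\geq0\text{ for all }j\leq p\qquad\text{versus}\qquad H_1:\mu_j<0\text{ for some }j. \label{hyp}
\end{equation}
Suppose for now that $\sqrt T\widehat\mu\sim N(\sqrt T\mu,V)$ with $V$ known and of rank $r$. Components outside the range of $V$ are observed without error. Standardizing the rest reduces (\ref{hyp}) to testing $m\in P$ from one observation $Z\sim N(m,I_r)$, where $P$ is a polyhedron described by at most $p$ inequalities. If $V$ is singular, $P$ need not be a cone and may have empty interior. We call $P$ \emph{proper} if it is neither empty nor $\R^r$.

\subsection{Gains and Losses of Power}

Fix $\alpha\in(0,1)$. Let $\phi$ be the standard normal density in any dimension, $\Phi$ the univariate distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. A test is a measurable $\tau:\R^r\to[0,1]$, and its power function is the convolution $\beta_\tau=\tau*\phi$. It has level $\alpha$ if $\beta_\tau\leq\alpha$ on $P$. The gain and the loss from replacing $\tau$ with $\tau'$ are
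\[
\mathrm{Gain}(\tau',\tau)=\int_{P^c}(\beta_{\tau'}-\beta_\tau)_+\,dm,\qquad
\mathrm{Loss}(\tau',\tau)=\int_{P^c}(\beta_\tau-\beta_{\tau'})_+\,dm.
\]
A level $\alpha$ test $\tau$ is \emph{optimal} if $\mathrm{Gain}(\tau',\tau)\leq\mathrm{Loss}(\tau',\tau)$ for every level $\alpha$ test $\tau'$. Up to scale, Lebesgue measure is the only weighting that treats all locations alike. The definition does not depend on the linear coordinates used for $\mu$. It has no force against a competitor whose loss is infinite, but it will still single out one test.

\subsection{The Smoothed Indicator and Its Adjustment}

Let $\Psi_P=1_{P^c}*\phi$ be the smoothed indicator of the alternative. For $P=[0,\infty)$ it is the normal smoother $1-\Phi$. Given a locally finite measure $\Lambda\geq0$ on $P$, put
\begin{equation}
Q(x)=\int_P\phi(x-m)\,dm+\int_P\phi(x-m)\,\Lambda(dm),\qquad a=1-Q=\Psi_P-\Lambda*\phi. \label{Q}
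\end{equation}
The test generated by $\Lambda$ is $\tau=1\{Q<1\}=1\{a>0\}$. We call $\Lambda$ an \emph{adjustment measure} for $P$ if
\begin{equation}
\beta_\tau\leq\alpha\text{ on }P\qquad\text{and}\qquad\beta_\tau=\alpha\text{ on }\supp\Lambda. \label{adj}
\end{equation}

\section{The Optimal Smoothed Indicator and Test Procedure}

\begin{theorem}[Existence and Uniqueness of the Optimal Test]\label{main}
Let $P$ be a proper polyhedron.

(1) $P$ has an adjustment measure, and all its adjustment measures generate the same test $\tau_P$ up to a null set.

(2) $\tau_P$ is optimal, and every optimal test equals $\tau_P$ almost everywhere. For every level $\alpha$ test $\tau'$,
\begin{equation}
\mathrm{Gain}(\tau',\tau_P)+\int|\tau'-\tau_P|\,|a|\,dx\leq\mathrm{Loss}(\tau',\tau_P), \label{gain}
\end{equation}
where $a$ comes from any adjustment measure and is non-zero almost everywhere.

(3) Let $0\leq w_n\leq1_{P^c}$ be integrable weights with $w_n\to1_{P^c}$ almost everywhere. If $\tau_n$ maximizes $\int w_n\beta_\tau$ among level $\alpha$ tests, then $\tau_n\to\tau_P$ locally in $L^1$.
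\end{theorem}

By (\ref{gain}), a level $\alpha$ test that is at least as powerful as $\tau_P$ at every alternative equals $\tau_P$ almost everywhere. Part (3) shows that $\tau_P$ can be approximated by solving linear programs with increasingly diffuse weights.\medskip

We fix a version by setting $\tau_P(x)=1$ if the test rejects almost everywhere near $x$, and $\tau_P(x)=0$ otherwise. Then, for every adjustment measure, $\tau_P(x)=1\{a(x)>0\}$ whenever $a(x)\neq0$. Set $\tau_{\varnothing}=1$, $\tau_{\R^r}=0$ and $\beta_P=\tau_P*\phi$. Write $\mathcal P_q$ for the polyhedra in $\R^r$ described by at most $q$ inequalities, and $B(z,R)$ for an open ball. Convergence $P_n\to P$ of closed sets means $\dist(x,P_n)\to\dist(x,P)\in[0,\infty]$ for all $x$.

\begin{theorem}[Properties of the Optimal Test]\label{prop}
\ 

(1) $\tau_{UP+v}(Ux+v)=\tau_P(x)$ for every orthogonal matrix $U$ and vector $v$.

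(2) There is $L=L(r,q,\alpha)$ such that, for $P\in\mathcal P_q$ and $d=\dist(m,P)>0$,
\[
\Phi(d-L)\leq\beta_P(m)\leq\Phi(d+z_\alpha).
\]
The upper bound holds for every level $\alpha$ test.

(3) For each non-empty polyhedron $P$ and all $q,N$ there is a constant $C$ such that
\[
|\beta_{P'}(m)-\beta_P(m)|\leq CR^{-N}
\]
whenever $P'\in\mathcal P_q$ is non-empty and agrees with $P$ on $B(m,R)$.

(4) If $P_n\in\mathcal P_q$ and $P_n\to P$, then $P$ is a polyhedron and $\tau_{P_n}\to\tau_P$ locally in $L^1$. Moreover $E\tau_{P_n}(Z_n)\to\beta_P(m)$ whenever $Z_n\overset{d}{\to}N(m,I_r)$.
\end{theorem}

The main difficulty lies in uniqueness and in part (3), which are proved together. Far out along a face, $P$ looks like a cylinder, and position along the face is a nuisance parameter. One must rule out optimal tests whose critical values keep oscillating with that position. Replacing an oscillating test by a constant one on a large box does not suffice, since the boundary cost may exceed the benefit when the face has high dimension. We instead compare the test with its own translates, and use analyticity of normal power functions to absorb the boundary cost.\medskip

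We can now state the procedure for i.i.d.\ data $x_1,\ldots,x_T$ with mean $\mu$. Let $\widehat\mu$ be the sample mean. Let $\widehat V$ be the sample variance of the first $n_T$ observations, where $n_T\to\infty$ and $n_T/T\to0$. Write $\widehat V=\widehat A\widehat A'$ with $\widehat A$ of full column rank, and define
\begin{equation}
\widehat P=\{u:\sqrt T\widehat\mu+\widehat Au\geq0\},\qquad\widehat\tau_T=\tau_{\widehat P}(0). \label{proc}
\end{equation}
We reject $H_0$ when $\widehat\tau_T=1$. By Theorem \ref{prop}(1), the choice of $\widehat A$ is immaterial. The subsample serves only to separate the randomness of $\widehat V$ from that of $\widehat\mu$ in the proof, and $n_T$ affects none of the limits below. We have not proved the results for $n_T=T$.

\section{Distributional Assumptions and Asymptotic Test Size}

Let the data distribution $G$ have mean $\mu$ and variance $V=AA'$, where $A$ has full column rank $r$. Write $x_t=\mu+A\xi_t$, so that $\xi_t$ has mean zero and variance $I_r$. We let $G=G_T$ vary with $T$ and keep this implicit in $\mu$, $V$, $A$ and $r$.\bigskip

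[D1] \quad $\sup_TE_{G_T}|\xi_t|^4<\infty$.\medskip

[D2] \quad \textit{The eigenvalues of $V$ are bounded away from zero and infinity.}\bigskip

\noindent Let $\mathcal S_1$ be the class of sequences satisfying [D1], and $\mathcal S_2$ the subclass also satisfying [D2]. A sequence of tests $\psi_T$, possibly randomized, is \emph{valid} on a class if $\limsup E_{G_T}\psi_T\leq\alpha$ along each of its null sequences. This is uniform asymptotic size control for every choice of the bounds in the assumptions. Define
\[
P_T=\{m\in\R^r:\sqrt T\mu+Am\geq0\},
\]
so that $H_0$ holds exactly when $0\in P_T$.

\begin{theorem}[Uniform Asymptotic Size]\label{size}
Along every sequence in $\mathcal S_1$,
\[
E_{G_T}\widehat\tau_T-\beta_{P_T}(0)\to0.
\]
Hence $\widehat\tau_T$ is valid on $\mathcal S_1$. Its rejection probability tends to $\alpha$ at any fixed null distribution with exactly one binding inequality, if that inequality has positive variance. It tends to one whenever $\dist(0,P_T)\to\infty$.
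\end{theorem}

The theorem needs no counterpart of the non-degeneracy conditions [D2] and [U4](ii) of Chen and Szroeter (2012).

\section{Asymptotic Power and Admissibility}

Fix a class of sequences. We say that $\psi_T'$ \emph{matches} $\psi_T$ if $\liminf E_{G_T}(\psi_T'-\psi_T)\geq0$ along every sequence of alternatives in the class. It \emph{dominates} $\psi_T$ if, in addition, the limit superior is positive along one such sequence. A test is \emph{admissible} if it is valid and no valid test dominates it. Power is thus judged with the same uniformity as size.

\begin{theorem}[Admissibility]\label{adm}
The test $\widehat\tau_T$ is admissible on $\mathcal S_1$ and on $\mathcal S_2$.
\end{theorem}

For the rest of this section let $p\geq2$ and $\alpha<1/2$, and work on $\mathcal S_2$, so that singularity plays no part. Fix a positive definite correlation matrix $V$. Given $\psi_T$, let $b(c)$ be the limit inferior of its rejection probability when $x_t\sim N(c/\sqrt T,V)$.

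\begin{theorem}[Inadmissibility Caused by Slack Inequalities]\label{slack}
A test is inadmissible if, for some $c_1<0$,
\begin{equation}
\liminf_{M\to\infty}b(c_1,M,\ldots,M)<\Phi(z_\alpha-c_1). \label{crit}
\end{equation}
The following tests satisfy (\ref{crit}).

(1) The test of Chen and Szroeter (2012), for every $\Psi$ and $K(T)$ they allow, with fixed or inverse standard deviation weights, and every valid test that matches it.

(2) LFC, subsampling and GMS tests based on the extreme value, quasi-likelihood ratio, modified method of moments or sum-of-negative-part statistic.

(3) The test of Andrews and Barwick (2012) when its size correction is positive, the two-step test of Romano, Shaikh and Wolf (2014), the hybrid test of Andrews, Roth and Pakes (2023), and the unrefined test of Cox and Shi (2023).
\end{theorem}

Part (1) has a simple cause. The test of Chen and Szroeter is most powerful in one direction, and this determines the whole local power function of any test that matches it. Repairing the response to slack inequalities requires giving up some power in that direction.\medskip

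Two tests escape (\ref{crit}): the refined conditional chi-squared (RCC) test of Cox and Shi (2023) and the conditional test of Andrews, Roth and Pakes (2023). They fail for another reason.

\begin{theorem}[Inadmissibility of Conditional Tests]\label{cond}
(1) In the normal experiment with $p=2$ and any known positive definite $V$, for each of these two tests there is a level $\alpha$ test with strictly greater power at every alternative.

(2) For every $p\geq2$, both tests are inadmissible on $\mathcal S_2$.
\end{theorem}

\section{Conclusions}

Treating all alternatives alike determines one test of multiple inequalities. That test discounts slack inequalities without a threshold, passes continuously through covariance singularity, and is asymptotically admissible, which the standard tests are not.\medskip

The results have limits. The number of inequalities is fixed. Outside cases such as those of Appendix C, the adjustment measure must be found numerically, so the test lacks the computational ease of those of Chen and Szroeter or Cox and Shi. We report no simulations, and Theorem \ref{cond} does not say that the available improvement is large. The optimal test supplies a benchmark against which the cost of a simpler procedure can be measured.

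\appendix

\section{Construction of the Adjustment Measure}

A \emph{weight} for a proper polyhedron $P$ is a function $0\leq w\leq1_{P^c}$ that is not almost everywhere zero. An adjustment measure for $(P,w)$ is defined by (\ref{adj}), with $a=w*\phi-\Lambda*\phi$ and $\tau=1\{a>0\}$. The main text takes $w=1_{P^c}$.

If $\int e^{-|m|}d\Lambda<\infty$, then $a/\phi$ is the Laplace transform of the non-zero signed measure $e^{-|m|^2/2}(w\,dm-\Lambda)$. Hence $a$ is real analytic and non-zero almost everywhere. Below, $C$ and $c$ denote positive constants that may change from line to line.

\begin{lemma}[Multipliers]\label{mult}
Let $\tau$ have level $\alpha$. Suppose $\int w(\beta_{\tau'}-\beta_\tau)\leq0$ for every level $\alpha$ test $\tau'$ for which $e^{|x|}|\tau'-\tau|$ is bounded. Then $\tau$ is almost everywhere equal to the test generated by an adjustment measure for $(P,w)$.
\end{lemma}

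\begin{proof}
Put $\eta(x)=e^{-|x|}$ and $\sigma=\alpha-\beta_\tau$. Let $\mathcal H$ be the convex set of functions $h$ with $0\leq\tau+h\leq1$ and $h/\eta$ bounded. Define the affine map
\[
\Gamma(h)=\{h*\phi-\min(\sigma,\eta)\}/\eta
\]
from $\mathcal H$ into the space $C_b(P)$ of bounded continuous functions. By hypothesis, $h=0$ maximizes $\int h\,(w*\phi)$ subject to $\Gamma(h)\leq0$.

The point $h=-\eta\tau$ satisfies $\Gamma(h)\leq-c$. Indeed $h*\phi\leq-c\eta$ where $\beta_\tau\geq\alpha/2$, and $\min(\sigma,\eta)\geq\alpha\eta/2$ elsewhere. The Lagrange multiplier theorem for convex programs with a strictly feasible point (Luenberger (1969, Section 8.3)) therefore gives a positive linear functional $\ell$ on $C_b(P)$ with
\[
\ell(\Gamma(0))=0\qquad\text{and}\qquad\int h\,(w*\phi)\leq\ell((h*\phi)/\eta)\quad\text{for all }h\in\mathcal H.
\]
On functions vanishing at infinity, $\ell$ is a finite measure, which we write as $\eta\Lambda$. The first relation gives $\sigma=0$ on $\supp\Lambda$. If $h$ has bounded support, then $(h*\phi)/\eta$ vanishes at infinity, and the second relation reads $\int ha\leq0$. Hence $\tau=1$ almost everywhere on $\{a>0\}$ and $\tau=0$ almost everywhere on $\{a<0\}$.
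\end{proof}

\begin{lemma}[Uniform Bounds]\label{bounds}
There are positive constants $L,C,\gamma$, depending only on $r,q,\alpha$, such that the following hold for every proper $P\in\mathcal P_q$ and every adjustment measure.

(i) $\Lambda(B(z,1))\leq C$ for all $z$. This holds for any weight $w$.

(ii) $a(x)\geq1/2$ if $\dist(x,P)\geq L$, and $a(x)<0$ if $\dist(x,P^c)\geq L$. Also $\supp\Lambda$ lies within distance $L$ of $\partial P$.

(iii) If $\dist(z,\partial P)\leq L+1$, the set $\{x\in B(z,1):|a(x)|\leq\delta\}$ has volume at most $C\delta^\gamma$.
\end{lemma}

\begin{proof}
Let $f=\Lambda*\phi$. Choose $R_0$ with $\int_{|x|\geq R_0}\phi<\min(\alpha,1-\alpha)$.

(i) If $m\in\supp\Lambda$, then $\beta_\tau(m)=\alpha$, so the test rejects at some $x\in B(m,R_0)$. There $f(x)<1$, which bounds $\Lambda(B(m,2))$.

(ii) By (i), $f(x)\to0$ uniformly as $\dist(x,P)\to\infty$. By convexity, $\Psi_P(x)\geq\Phi(\dist(x,P))$ for $x\notin P$. This proves the first claim.

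Next let $y\in\partial P$. Since $\beta_\tau(y)\leq\alpha$, the test accepts at some $x'\in B(y,R_0)$, and there $f(x')\geq\Psi_P(x')\geq\Phi(-R_0)$. With (i), this gives $\Lambda(B(y,R_1))\geq c$ for a constant $R_1$. Now let $\dist(x,P^c)=d>0$, and let $y$ be a nearest boundary point. Then $(x-y)'(m-y)\geq0$ for $m\in P$, so $|x-m|^2\leq d^2+R_1^2$ on $P\cap B(y,R_1)$. Thus $f(x)\geq ce^{-d^2/2}$, whereas $\Psi_P(x)\leq q\Phi(-d)\leq qe^{-d^2/2}/d$. So $a(x)<0$ for large $d$. At depths greater by a further $R_0$ we have $\beta_\tau<\alpha$, which proves the last claim.

(iii) Choose $x_0$ with $|x_0-z|\leq2L+1$ and $\dist(x_0,P)=L$. By (i), $a$ extends to an entire function with $|a(x+iv)|\leq Ce^{|v|^2/2}$. For a unit vector $\theta$, let $F(t)=a(x_0+t\theta)/a(x_0)$.

We use Cartan's minimum modulus theorem (Levin (1964, Chapter I, Theorem 11)). If $F$ is holomorphic with $F(0)=1$ and $|F|\leq M$ on $|t|\leq2eR$, then for $0<\kappa<1$,
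\[
\log|F(t)|\geq-\{2+\log(3e/(2\kappa))\}\log M
\]
on $|t|\leq R$, outside discs whose radii sum to at most $4\kappa R$. Take $R=2L+2$. The set of $t\in[0,R]$ with $|a(x_0+t\theta)|\leq\delta$ then has length at most $C\delta^\gamma$. Integration in polar coordinates about $x_0$ completes the proof.
\end{proof}

\begin{lemma}[Limits]\label{lim}
Let $P_n\to P$ be proper polyhedra, and let $\Lambda_n$ be an adjustment measure for $(P_n,w_n)$, where $w_n\to1_{P^c}$ almost everywhere. Along a subsequence, $\Lambda_n$ converges vaguely to an adjustment measure $\Lambda$ for $P$, $a_n\to a$ locally uniformly, and the generated tests converge almost everywhere.
\end{lemma}

\begin{proof}
Lemma \ref{bounds}(i) gives a vague subsequential limit $\Lambda$, carried by $P$, and locally uniform convergence of $a_n$. Since $a\neq0$ almost everywhere, the tests converge almost everywhere, and their power functions converge locally uniformly. Each point of $P$ is a limit of points of $P_n$, and each point of $\supp\Lambda$ is a limit of points of $\supp\Lambda_n$. So (\ref{adj}) passes to the limit.
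\end{proof}

Existence now follows. The level $\alpha$ tests form a weak-star compact subset of $L^\infty$. Hence a maximizer of $\int w_n\beta_\tau=\int\tau\,(w_n*\phi)$ exists for $w_n=1_{P^c\cap B(0,n)}$. Lemmas \ref{mult} and \ref{lim} then give an adjustment measure for $P$. For $P=\R^r$ we use $\Lambda=0$, which generates $\tau=0$.

\section{Proofs of Theoretical Results}

\subsection{Slowly Varying Cutoffs}

For $0<\varepsilon\leq1$ and $x\in\R^k$, define
\[
\chi(x)=\exp\big(1-\sqrt{1+\varepsilon^2|x|^2}\big),\qquad\widetilde\chi=\chi*\phi.
\]
We have $\chi(x+v)\leq e^{|v|}\chi(x)$, so $\chi$ and $\widetilde\chi$ are comparable uniformly in $\varepsilon$. Their derivatives of order $j$ are bounded by $C_j\varepsilon^j\chi$. The next lemma bounds the error from interchanging a cutoff with normal smoothing by the smoothed function itself.

\begin{lemma}\label{comm}
Let $|h|\leq2$ on $\R^k$, let $H=h*\phi$, and let $\zeta$ be $\chi$ or $\widetilde\chi$. For all $N$ and $R$ there is $C=C(k,N,R)$ such that, whenever $|z-m|\leq R$,
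\[
|(\zeta h)*\phi(m)-\zeta(m)H(m)|\leq C\chi(m)\Big\{\varepsilon^{1/2}\int_{B(z,1)}|H|+\varepsilon^N\Big\}.
\]
\end{lemma}

\begin{proof}
Expand $\zeta$ about $m$ with a remainder of order $N$. A monomial times $\phi$ is a linear combination of derivatives of $\phi$ of no higher order. So the left side is at most
\begin{equation}
C\chi(m)\Big\{\varepsilon\max_{|j|<N}|\partial^jH(m)|+\varepsilon^N\Big\}. \label{tay}
\end{equation}

The function $H$ is entire, with $|H(x+iv)|\leq2e^{|v|^2/2}$. Let $D$ be the complex ball of radius $R+1$ about $z$, and let $H_n$ be the Taylor polynomial of degree $n$ at $z$. Cauchy's estimates on complex lines give $\sup_D|H-H_n|\leq C_\lambda\lambda^{-n}$ for every $\lambda\geq2$. There is also $K=K(k,R)\geq2$ with
\[
\sup_D|H_n|\leq K^{n+1}\int_{B(z,1)}|H_n|.
\]
To see this, expand $H_n$ in products of Legendre polynomials on a cube inside $B(z,1)$. The number of terms, and the ratio of each coefficient to the integral, are bounded by polynomials in $n$. Each product is at most $C^n$ on $D$.

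It follows that
\[
\sup_D|H|\leq K^{n+1}\int_{B(z,1)}|H|+C_\lambda K^{n}\lambda^{-n}.
\]
Take the largest $n$ with $K^n\leq\varepsilon^{-1/2}$, and $\lambda=K^{2N+1}$. The bound becomes $C\{\varepsilon^{-1/2}\int_{B(z,1)}|H|+\varepsilon^N\}$. By Cauchy's estimates the derivatives in (\ref{tay}) obey the same bound.
\end{proof}

\subsection{Local Determination of the Test}

\begin{lemma}\label{local}
For every non-empty polyhedron $P$ there is a test $\tau_0$ with the following property. For all $q,N$ there is $C$ such that
\[
\int_{B(z,1)}|\tau'-\tau_0|\leq CR^{-N}
\]
whenever $\tau'$ is generated by an adjustment measure for a non-empty $P'\in\mathcal P_q$ that agrees with $P$ on $B(z,R)$. The constant does not depend on $z$, $R$, $P'$ or the measure.
\end{lemma}

We use induction on the number $n$ of inequalities describing $P$, and may assume that $q\geq n$ and that $R$ is large. For $n=0$, take $\tau_0=0$ and apply Lemma \ref{bounds}(ii).

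Let $n\geq1$. After a rotation, $P=P_0\times\R^k$, where the unit normals of the inequalities span the space containing $P_0$. Write $x=(y,s)$ and $m=(\nu,t)$ accordingly. If $k=0$, integration over $\R^k$ means evaluation at its single point. Let $\Lambda_0$ be an adjustment measure for $P_0$. Then $\Lambda_0(d\nu)\,dt$ is one for $P$. Denote its test by $\tau_0(y)$ and its function (\ref{Q}) by $a_0(y)$. Let $\Lambda'$ and $a'$ belong to $\tau'$, and put
\[
\sigma_0(\nu)=\alpha-\beta_{\tau_0}(\nu),\qquad\sigma(\nu,t)=\alpha-\beta_{\tau'}(\nu,t).
\]

\subsubsection*{1. Use of the Induction Hypothesis}

If $P'$ and $P$ agree on $B(x,\rho)$, where $x=(y,s)$, then
\begin{equation}
\int_{B(x,1)}|\tau'-\tau_0|\leq C\min(\rho,|y|)^{-N}. \label{far}
\end{equation}
Indeed, the normals span, so for large $|y|$ one of the defining hyperplanes is at distance at least $c|y|$ from $x$. If $x$ violates that inequality, both tests equal one on $B(x,1)$ by Lemma \ref{bounds}(ii), once $\min(\rho,|y|)$ is large. Otherwise delete the inequality from $P$. The resulting polyhedron agrees with both $P$ and $P'$ on $B(x,\min(\rho,c|y|))$. Apply the induction hypothesis to $\tau_0$ and to $\tau'$, and use the triangle inequality.

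Put $\rho=R/10$. By (\ref{far}) and a translation in $s$, it remains to treat $z=(y_0,0)$ with $|y_0|\leq\rho$. Let $D_j=\{|y|\leq j\rho,\ |s|\leq j\rho\}$. Then $P'$ and $P$ agree on $D_6$. Write $\negl$ for any quantity that is $O(\rho^{-N})$ for every $N$, with constants depending only on $P,q,\alpha,N$. By Lemma \ref{bounds}(i), all measures used below have mass $O(\rho^r)$ on $D_6$, so integration there preserves negligibility. Define
\[
h=(\tau'-\tau_0)1\{|y|\leq2\rho\},\qquad H=h*\phi.
\]
Normal tail bounds, and (\ref{far}) applied on $D_5\cap\{|y|>2\rho\}$, give
\begin{equation}
\Psi_{P'}=\Psi_P+\negl\quad\text{and}\quad H=\sigma_0-\sigma+\negl\qquad\text{on }D_4. \label{apx}
\end{equation}
Let $\chi$ and $\widetilde\chi$ be the cutoffs on $\R^k$ with $\varepsilon=\rho^{-1/2}$. With $\phi_2=\phi*\phi$, set
\[
F=(\widetilde\chi h)*\phi,\qquad F_1(\nu,t)=\int\chi(v)\phi_2(t-v)H(\nu,v)\,dv.
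\]
Each of $|F|$, $|F_1|$ and $\chi|H|$ is at most $C\chi(t)\exp\{-(|\nu|-2\rho)_+^2/2\}$. Their integrals outside $D_3$, with respect to $\Lambda'$ or $\Lambda_0(d\nu)\,dt$, are therefore negligible.

\subsubsection*{2. Comparison of the Test with Its Translates}

We show that
\begin{equation}
\int F\,d\Lambda'\geq\negl. \label{key}
\end{equation}
Let $\omega(s,s')=\int\chi(v)\phi(s-v)\phi(s'-v)\,dv$. This kernel is positive and symmetric, with marginal $\widetilde\chi$. Since $\tau'=1\{a'>0\}$ and $\tau_0$ does not depend on $s$,
\[
\iiint\omega(s,s')\,\{h(y,s)-h(y,s')\}\,a'(y,s)\,dy\,ds\,ds'\geq0.
\]
Substitute $a'=\Psi_{P'}-\Lambda'*\phi$. By (\ref{apx}) and the decay of $\widetilde\chi$, replacing $\Psi_{P'}$ by $\Psi_P$ has negligible effect. The latter depends only on $y$, so its contribution vanishes by symmetry. Fubini's theorem applied to the other term gives
\begin{equation}
\int_{D_3}(F-F_1)\,d\Lambda'\leq\negl. \label{self}
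\end{equation}

Fix $(\nu,t)\in D_3\cap\supp\Lambda'$. Then $\nu\in P_0$, so $\sigma_0(\nu)\geq0$, and $\sigma(\nu,v)\geq0$ for $|v|\leq4\rho$. Also $\sigma(\nu,t)=0$. Put
\[
\overline\sigma(\nu,t)=\int_{B(t,1)}\sigma(\nu,v)\,dv,\qquad\kappa=\chi*\phi_2=\widetilde\chi*\phi.
\]
By (\ref{apx}), for a constant $c_0>0$,
\begin{equation}
F_1\leq\kappa(t)\sigma_0(\nu)-2c_0\chi(t)\overline\sigma+\negl. \label{F1}
\end{equation}

Next let $g(s)=\sigma_0(\nu)-\int h(y,s)\phi(y-\nu)\,dy$. Then $|g|\leq2$ and $F=\kappa(t)\sigma_0(\nu)-(\widetilde\chi g)*\phi(t)$. By (\ref{apx}), $g*\phi=\sigma(\nu,\cdot)+\negl$ on $B(t,1)$. In particular $g*\phi(t)$ is negligible. Apply Lemma \ref{comm} to $g$ with $z=m=t$. For each $N$, its factor $C\varepsilon^{1/2}$ is below $c_0$ when $\rho$ is large. Hence
\begin{equation}
F\geq\kappa(t)\sigma_0(\nu)-c_0\chi(t)\overline\sigma+\negl. \label{F}
\end{equation}
Together, (\ref{self}), (\ref{F1}) and (\ref{F}) show that $\int_{D_3}\chi\overline\sigma\,d\Lambda'$ is negligible. Integrating (\ref{F}) and using $\sigma_0\geq0$ now gives (\ref{key}).

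\subsubsection*{3. Comparison of the Two Tests}

The definitions of the tests imply $ha'\geq0$ and $ha_0=-|h||a_0|$. By (\ref{apx}) and Fubini's theorem,
\[
\int\widetilde\chi|h||a_0|\leq\int\widetilde\chi h(a'-a_0)
=\iint\chi(v)H(\nu,v)\,dv\,\Lambda_0(d\nu)-\int F\,d\Lambda'+\negl.
\]
On $\supp\Lambda_0$ we have $\sigma_0=0$. So (\ref{apx}) gives $H\leq\negl$ at those points of $D_3$, and the double integral is at most $\negl$. With (\ref{key}), we conclude that $\int_{B(z,1)}|h||a_0|$ is negligible.

If $\dist(z,\partial P)>L+1$, the two tests coincide on $B(z,1)$ by Lemma \ref{bounds}(ii). Otherwise Lemma \ref{bounds}(iii) gives
\[
\int_{B(z,1)}|\tau'-\tau_0|\leq\delta^{-1}\int_{B(z,1)}|h||a_0|+C\delta^\gamma.
\]
Taking $\delta=\rho^{-N/\gamma}$ completes the induction.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{main}}

Existence was shown in Appendix A. Lemma \ref{local} with $P'=P$ and $R\to\infty$ gives the rest of part (1), and identifies $\tau_0$ with $\tau_P$. Part (3) follows from Lemmas \ref{mult} and \ref{lim} and part (1). An optimal test satisfies the hypothesis of Lemma \ref{mult} with $w=1_{P^c}$, so it equals $\tau_P$ almost everywhere.

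It remains to prove (\ref{gain}). We taper the infinite weight, in the manner of Blyth (1951), and control the error with Lemma \ref{comm}. Let $h=\tau'-\tau_P$ and $H=h*\phi$, and let $\chi$ be the cutoff on $\R^r$. Then
\[
-\int\chi|h||a|=\int\chi ha=\int_{P^c}(\chi h)*\phi\,dm-\int(\chi h)*\phi\,d\Lambda.
\]
By convexity and Lemma \ref{bounds}(ii), every $m\in P^c\cup\supp\Lambda$ is within $L+2$ of the center of a unit ball contained in $P^c$. Apply Lemma \ref{comm} with that ball and $N=r+1$. By Lemma \ref{bounds}(i) and Fubini's theorem, replacing $(\chi h)*\phi$ by $\chi H$ in both integrals causes an error of at most
\[
C\varepsilon^{1/2}\int_{P^c}\chi|H|+C\varepsilon.
\]
Since $\tau'$ has level $\alpha$, we have $H\leq0$ on $\supp\Lambda$. Therefore
\[
\int\chi|h||a|+(1-C\varepsilon^{1/2})\int_{P^c}\chi H_+\leq(1+C\varepsilon^{1/2})\,\mathrm{Loss}(\tau',\tau_P)+C\varepsilon.
\]
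As $\varepsilon\downarrow0$, $\chi$ increases to one, and monotone convergence gives (\ref{gain}).

\subsection{Proof of Theorem \ref{prop}}

Part (1) follows from uniqueness. In part (2), the lower bound follows from Lemma \ref{bounds}(ii) and the supporting hyperplane at the point of $P$ nearest to $m$. The upper bound is the Neyman-Pearson bound for testing that point against $m$. For part (3), apply Lemma \ref{local} at the points of $B(m,R/2)$ and bound the normal tail.

For part (4), we first check that a non-empty limit $P$ is a polyhedron. If the interior of a cube $K$ meets $P$, then $P_n\cap K\to P\cap K$ by convexity. The number of vertices of $P_n\cap K$ is bounded in terms of $q$ and $r$. So $P\cap K$ is a polytope whose number of facets is bounded independently of $K$. Facets that meet the interior of $K$ persist as $K$ grows. Hence there are finitely many in all, and they define $P$ within its affine hull.

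If $P$ is empty or $\R^r$, the claims follow from Lemma \ref{bounds}(ii). Otherwise $1_{P_n}\to1_P$ off $\partial P$, again by convexity. By Lemma \ref{lim}, every subsequence has a further subsequence along which
\[
\tau_{P_n}(x_n)\to\tau_P(x)\quad\text{whenever }x_n\to x\text{ and }a(x)\neq0.
\]
The exceptional set is null. Bounded convergence and the extended continuous mapping theorem give the two claims.

Finally, $\int_{B(x,1/j)}(1-\tau_P)$ is thus continuous in $(P,x)$ on $\mathcal P_q\times\R^r$ for each $j$. So our version of $\tau_P(x)$ is jointly Borel measurable, as (\ref{proc}) requires.

\subsection{Proof of Theorem \ref{size}}

Every sequence of closed sets has a convergent subsequence (Rockafellar and Wets (1998, Chapter 4)). We may therefore assume that $r$ is constant and $P_T\to P$. The case $r=0$ is trivial. By Theorem \ref{prop}(4), it suffices to show that $E\widehat\tau_T\to\beta_P(0)$.

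Let $S$ be the sample variance of $\xi_1,\ldots,\xi_{n_T}$. Write $Z_T=T^{-1/2}\sum_t\xi_t=U_T+W_T$, where $U_T$ collects the first $n_T$ terms. By [D1], $(S,U_T)\overset{p}{\to}(I_r,0)$ and $W_T\overset{d}{\to}N(0,I_r)$. Moreover $W_T$ is independent of $(S,U_T)$. When $S$ is invertible we may take $\widehat A=AS^{1/2}$. Then $\widehat P=S^{-1/2}(P_T-Z_T)$, and so
\[
\widehat\tau_T=\tau_{S^{-1/2}P_T}\big(S^{-1/2}(U_T+W_T)\big).
\]
Along any non-random sequence of values of $(S,U_T)$ tending to $(I_r,0)$, Theorem \ref{prop}(4) shows that the conditional expectation tends to $\beta_P(0)$. It therefore does so in probability, and bounded convergence applies. The remaining statements follow from (\ref{adj}), Theorem \ref{prop} and Example 1 of Appendix C.

\subsection{Proof of Theorem \ref{adm}}

We use the standard passage to a limit experiment. A sequence of distributions given along a subsequence can be completed within the class, so validity and matching also apply along subsequences.

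Let $\psi_T$ be valid and let $G_T$ be a sequence of alternatives in the class. Pass to a subsequence on which $r$ is constant, $P_T\to P$, and $(\psi_T,Z_T)$ converges in distribution to some $(\psi,Z)$. Put $\tau(z)=E(\psi\mid Z=z)$.

Let $\widetilde\xi$ be $\xi1\{|\xi|\leq T^{1/4}\}$ minus its mean, and let $B_T=E\xi\widetilde\xi'$. By [D1], $B_T\to I_r$. For $m_T\to m$ and large $T$, define $G_{T,m_T}$ by the density
\[
1+m_T'B_T^{-1}\widetilde\xi/\sqrt T
\]
relative to $G_T$. This density tends to one uniformly, so the new sequence stays in the class. Its mean is exactly $\mu+Am_T/\sqrt T$, so it satisfies $H_0$ exactly when $m_T\in P_T$. The log likelihood ratio of the sample is $m'Z_T-|m|^2/2+o_p(1)$. Le Cam's third lemma (van der Vaart (1998, Theorem 6.6)) gives the first of the limits
\begin{equation}
E_{G_{T,m_T}}\psi_T\to\beta_\tau(m),\qquad E_{G_{T,m_T}}\widehat\tau_T\to\beta_P(m). \label{lecam}
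\end{equation}
The second follows from Theorems \ref{prop} and \ref{size}, because the polyhedra of the new sequence tend to $P-m$.

Every $m\in P$ is a limit of points $m_T\in P_T$, so $\tau$ has level $\alpha$ for $P$. By the Neyman-Pearson bound, every valid test thus satisfies
\begin{equation}
\limsup\{E_{G_T}\psi_T-\Phi(z_\alpha+\dist(0,P_T))\}\leq0. \label{env}
\end{equation}

Now suppose that $\psi_T$ matches $\widehat\tau_T$ and that $E_{G_T}(\psi_T-\widehat\tau_T)$ has a positive limit along the subsequence. If $P$ is empty, this is impossible, since $E\widehat\tau_T\to1$. Each $P_T$ is convex and omits the origin, so a non-empty $P$ is proper. Any $m\notin P$ is eventually outside $P_T$, and (\ref{lecam}) gives $\beta_\tau\geq\beta_P$ on $P^c$. By (\ref{gain}), $\tau=\tau_P$ almost everywhere. Then (\ref{lecam}) with $m_T=0$ is a contradiction.

\subsection{Proof of Theorem \ref{slack}}

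We borrow from Chen and Szroeter (2012) the observation that a slowly varying weight behaves like a constant. We may assume that $\psi_T$ is valid. By (\ref{crit}) and a diagonal argument, there are $M_T\to\infty$ such that its power at $c=(c_1,M_T,\ldots,M_T)$ has limit inferior below $\Phi(z_\alpha-c_1)$. Let $t_1$ be the $t$-ratio of $\widehat\mu_1$, and define
\[
\psi_T'=(1-\widehat\lambda)\psi_T+\widehat\lambda1\{t_1<z_\alpha\},\qquad
\widehat\lambda=\min\Big\{1,\big(\min_{j\geq2}\sqrt T\widehat\mu_j\big)_+/M_T\Big\}.
\]
Let $\lambda$ be the same weight evaluated at $\mu$. Along any sequence in $\mathcal S_2$ we have $\widehat\lambda-\lambda\overset{p}{\to}0$, so
\[
E\psi_T'=(1-\lambda)E\psi_T+\lambda\Pr(t_1<z_\alpha)+o(1).
\]
Thus $\psi_T'$ is valid. Along alternatives with $\lambda$ bounded away from zero, $\sqrt T\mu_j\to\infty$ for all $j\geq2$, so the $t$-test attains the bound (\ref{env}). Hence $\psi_T'$ matches $\psi_T$. At $c=(c_1,M_T,\ldots,M_T)$ we have $\lambda=1$, so $\psi_T'$ dominates $\psi_T$.\medskip

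(1) Let $\theta$ be the positive weight vector of Chen and Szroeter. Their Theorem 4 gives the limiting power $\Phi(z_\alpha-\theta'c/\sqrt{\theta'V\theta})$ at every alternative $c$. This tends to zero at $(c_1,M,\ldots,M)$ as $M\to\infty$. At $c=-V\theta$ it equals the Neyman-Pearson bound against $c=0$. If a valid test matches theirs, every limit test $\tau$ in (\ref{lecam}) attains this bound. By uniqueness in the Neyman-Pearson lemma, it has the same power function.\medskip

(2) For fixed $c$, all three critical values converge to the $1-\alpha$ quantile of the statistic at $N(0,V)$. Each listed statistic is at least its version based on any single coordinate. At $X\sim N(0,V)$ it therefore exceeds the one-coordinate critical value with probability at least $\Pr(\min(X_1,X_2)<z_\alpha)>\alpha$. So its quantile is strictly larger than that value. As $M\to\infty$ the statistic reduces to its first-coordinate version, and (\ref{crit}) follows.\medskip

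(3) As $M\to\infty$, the power of each test is asymptotically at most that of a one-sided test of $\mu_1\geq0$ at some level $\alpha'<\alpha$. For Andrews and Barwick, the critical value is $z_\alpha^2$ plus the correction. For the two-step test, $\alpha'$ is $\alpha$ less the first-step level. For the unrefined test of Cox and Shi, $\alpha'=\alpha/2$. For the hybrid test with first-stage level $\kappa$,
\[
1-\alpha'=(1-\alpha)(1-\kappa_1)/(1-\kappa),
\]
where $\kappa_1<\kappa$ is the probability that one coordinate exceeds the first-stage LFC critical value.

\subsection{Proof of Theorem \ref{cond}}

\textit{Proof of part (1).} Rescale so that $X\sim N(c,V)$ has unit variances and correlation $\varrho$. Let $u_1=(x_2-\varrho x_1)/(1-\varrho)$, and define $u_2$ symmetrically. Then $u_1$ is independent of $x_1$, and $x_1\leq x_2$ is equivalent to $x_1\leq u_1$. Up to null sets, the plane is partitioned into
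\[
E_1=\{x_1\leq x_2,\ u_1>0\},\quad E_2=\{x_2\leq x_1,\ u_2>0\},\quad E_0=\{u_1\leq0,\ u_2\leq0\}.
\]
On $E_1$ both tests reject when $x_1<k(u_1)$, where $k(u)=\Phi^{-1}(\alpha\Phi(u))$, and symmetrically on $E_2$. The conditional test uses the same rule on the two halves of $E_0$. The RCC test rejects on $E_0$ when $x'V^{-1}x$ exceeds the $1-\alpha$ quantile of $\chi^2_2$. Let $\tau$ be either test.

Let $c\geq0$. Given $x_1\leq x_2$ and $u_1=u$, the probability that $x_1<k(u)$ is
\[
\Phi(k(u)-c_1)/\Phi(u-c_1).
\]
It equals $\alpha$ at $c_1=0$ and has a strictly negative derivative in $c_1$, because $\phi/\Phi$ is strictly decreasing. The RCC test also has conditional level $\alpha$ on $E_0$, since $c'V^{-1}x\leq0$ there, so the likelihood ratio is non-increasing along rays.

By symmetry let $c_1\geq c_2$. On the compact set $K_M=\{M\leq x_1\leq M+1,\ x_1\leq x_2\leq x_1+1\}\subset E_1$, where $M>0$, the conditional rejection probability is at most $\alpha-\delta_M\min(c_1,1)$ for some $\delta_M>0$. On the same set, $c'V^{-1}x\geq(M/2-C)|c|$. Hence for every $R$ there is $\delta_R'>0$ with
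\begin{equation}
\alpha-E_c\tau\geq\delta_R'\min(|c|,1)\exp(R|c|-c'V^{-1}c/2)\qquad\text{for all }c\geq0. \label{room}
\end{equation}

The function $k$ is bounded and strictly increasing on $(0,\infty)$, so it is not midpoint convex. Hence there are an interior point $x^0$ of the rejection region and a vector $v_1$ such that $x^0\pm v_1$ are interior to the acceptance region. By openness the same holds for some $v_2$ linearly independent of $v_1$. We spread rejection probability outward from $x^0$, as in the classical argument for convexity of acceptance regions (Birnbaum (1955)). Let $B$ be a small ball about $x^0$, let $f_0$ be the $N(0,V)$ density, and set
\[
\tau'=\tau+\frac{\delta}{f_0}\sum_{i=1}^2\big(1_{B+v_i}+1_{B-v_i}-2\cdot1_B\big).
\]
For small $\delta>0$ this is a test, and
\[
E_c(\tau'-\tau)=2\delta e^{-c'V^{-1}c/2}\int_Be^{c'V^{-1}x}dx\ \sum_{i=1}^2\{\cosh(c'V^{-1}v_i)-1\}.
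\]
This is positive for all $c\neq0$. For a fixed $R$ it is at most $C\delta\min(|c|,1)\exp(R|c|-c'V^{-1}c/2)$. By (\ref{room}), $\tau'$ has level $\alpha$ when $\delta$ is small.\medskip

\noindent\textit{Proof of part (2).} Let $\psi_T$ be either test, which we may assume valid. Take $\tau$ and $\tau'$ from part (1) with $\varrho=0$. Put $e_T=(0,0,T^{1/4},\ldots,T^{1/4})'$, $c=\sqrt T(\mu_1,\mu_2)'$ and $\widehat c=\sqrt T(\widehat\mu_1,\widehat\mu_2)'$. Consider the distributions with
\[
E|\xi|^4\leq R,\qquad\|V-I_p\|\leq T^{-1/4},\qquad|\sqrt T\mu-e_T|\leq R.
\]
For fixed $R$, the last $p-2$ inequalities drop out of $\psi_T$ in the limit. The central limit theorem and almost everywhere continuity give, uniformly over these distributions,
\[
E\psi_T=E_c\tau+o(1),\qquad E\tau'(\widehat c)=E_c\tau'+o(1).
\]
The same then holds for $R=R_T<T^{1/4}$ tending to infinity slowly enough. With $\widetilde V$ the full-sample variance, define
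\[
\psi_T'=(1-\widehat\lambda)\psi_T+\widehat\lambda\tau'(\widehat c),\qquad
\widehat\lambda=\big(1-|\sqrt T\widehat\mu-e_T|/R_T-T^{1/4}\|\widetilde V-I_p\|\big)_+.
\]
Along any sequence in $\mathcal S_2$, $\widehat\lambda$ differs by $o_p(1)$ from its value $\lambda$ at $(\mu,V)$. For large $T$, $\lambda>0$ only on the set of distributions above. Hence $\psi_T'$ is valid, and
\[
E(\psi_T'-\psi_T)=\lambda E_c(\tau'-\tau)+o(1).
\]
The leading term is never negative. It has a positive limit for normal data with $V=I_p$ and $\sqrt T\mu=e_T-(1,0,\ldots,0)'$.

\section{Closed Form and Covariance Singularity Examples}

By Theorem \ref{main}, exhibiting one adjustment measure identifies the optimal test. If $\Lambda$ is one for $P$, its product with Lebesgue measure is one for $P\times\R^k$.

\subsection*{Example 1: One Inequality}

For $P=[0,\infty)$, let $\Lambda$ be a point mass at zero of size $(1-\alpha)/\phi(z_\alpha)$. Since $(1-\Phi)/\phi$ is decreasing, the generated test rejects when $x<z_\alpha$. It satisfies (\ref{adj}), so the optimal test for a half-space is the usual one-sided test.

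\subsection*{Example 2: Equalities Written as Pairs of Inequalities}

Here $V$ is singular and $P=\{0\}$. A point mass gives $Q=\lambda\phi$. For the appropriate $\lambda$, the test rejects when $|x|^2$ exceeds the $1-\alpha$ quantile of $\chi_r^2$. This is the Wald test. The two sides of an equality need no asymmetric weighting.

\subsection*{Example 3: An Interval Restriction}

Let $P=[l,u]$, and let $k$ solve $\Phi(k+u-l)-\Phi(-k)=1-\alpha$. Put equal point masses at $l$ and $u$, of the size that makes $a(u+k)=0$. By symmetry $a(l-k)=0$. The signed measure $1_{P^c}dm-\Lambda$ has two sign changes, so by the variation diminishing property of the normal kernel, $a$ has at most two zeros counted with multiplicity. The test therefore rejects exactly outside $[l-k,u+k]$. Its rejection probability on $P$ is largest at the end-points, where it equals $\alpha$. The optimal critical value $k$ is thus that of Imbens and Manski (2004).

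\section*{References}
\small
\begin{description}
\item Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.
\item Andrews, D. W. K. and P. J. Barwick (2012). Inference for parameters defined by moment inequalities: a recommended moment selection procedure. \textit{Econometrica} 80.
\item Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \textit{Econometrica} 78.
\item Andrews, I., J. Roth and A. Pakes (2023). Inference for linear conditional moment inequalities. \textit{Review of Economic Studies} 90. arXiv:1909.10062.
\item Armstrong, T. B. (2014). A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \textit{Annals of Mathematical Statistics} 26.
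\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \textit{Annals of Mathematical Statistics} 22.
\item Chen, L.-Y. and J. Szroeter (2012). Testing multiple inequality hypotheses: a smoothed indicator approach. arXiv preprint, June 2012.
\item Chiburis, R. C. (2008). Approximately most powerful tests for moment inequalities. Working paper.
\item Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \textit{Review of Economic Studies} 90. arXiv:1907.06317.
\item Elliott, G., U. K. M\"{u}ller and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \textit{Econometrica} 83.
\item Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. \textit{Econometrica} 72.
\item Ketz, P., A. McCloskey and J. Scherer (2025). Numerical analysis of test optimality. arXiv:2512.19843.
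\item Krafft, O. and H. Witting (1967). Optimale Tests und ung\"{u}nstigste Verteilungen. \textit{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete} 7.
\item Lehmann, E. L. (1952). Testing multiparameter hypotheses. \textit{Annals of Mathematical Statistics} 23.
\item Levin, B. Ja. (1964). \textit{Distribution of Zeros of Entire Functions}. American Mathematical Society.
\item Luenberger, D. G. (1969). \textit{Optimization by Vector Space Methods}. Wiley.
\item Montiel Olea, J. L. (2020). Admissible, similar tests: a characterization. \textit{Econometric Theory} 36.
\item Pratt, J. W. (1961). Length of confidence intervals. \textit{Journal of the American Statistical Association} 56.
\item Rockafellar, R. T. and R. J-B. Wets (1998). \textit{Variational Analysis}. Springer.
\item Romano, J. P., A. M. Shaikh and M. Wolf (2014). A practical two-step method for testing moment inequalities. \textit{Econometrica} 82.
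\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. \textit{Annals of Mathematical Statistics} 27.
\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \textit{Transactions of the American Mathematical Society} 54.
\end{description}

\end{document}
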